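# The Replica Symmetry Breaking Transition of a Two-Dimensional Vertex Model with Signed Random Weights and Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the square-lattice vertex model, or random tensor network, with $q$ states per edge. Its weights are i.i.d., with mean $\mu\ge0$, variance one, bounded density and finite fourth moment. We fix $\epsilon>0$ and a sufficiently large $q$, which does not grow with the system, and consider cylinders of large circumference $W$. For $\mu q\le1-\epsilon$, exponentially many Lyapunov exponents of the transfer matrices coincide up to an error exponentially small in $W$, and the correlation length of every non-trivial replica sector diverges. For $\mu q\ge1+\epsilon$ these lengths stay bounded. The boundary state of a long cylinder obeys a volume law in the first regime and an area law in the second. In the second regime the partition function can also be approximated in polynomial time, with high probability. Up to the window $|\mu q-1|<\epsilon$, this proves for independent weights the transition predicted by Chen, Jiang, Hangleiter and Schuch.

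## I. Introduction

The free energy and the correlations of a disordered chain or strip are governed by a product of independent random matrices [1]. Weigt and Monasson [2] and Weigt [3] decomposed the replicated transfer matrix of such a product under the permutation group. The trivial representation gives the free energy and the others give correlation lengths. Replica symmetry is broken, in their sense, when the leading eigenvalue of a non-trivial representation reaches the symmetric one. Ref. [3] closes by proposing to look for this in two dimensions, on strips of increasing width.

We carry out this proposal for the vertex model with independent random weights of both signs. For mean $\mu=0$, replica arguments predict a phase with broken permutation symmetry and volume-law entanglement [4], in which the product approaches rank one exponentially slowly [5]. Gray and Chan [6] observed that a positive mean makes such networks easy to contract. Chen, Jiang, Hangleiter and Schuch [7] then predicted, from numerics and an annealed calculation, a transition at $\mu q=1$ for large $q$. At that point the weights are still almost evenly signed.

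Earlier rigorous work lets $q$ grow with the system or changes the measure. Hayden et al. [8] treat $\mu=0$ as $q\to\infty$. Ref. [9] obtains non-locality results under the Gaussian law when $q$ is a power of the volume. McGinley, Ho and Malz [10] prove extensive entanglement at fixed $q$ and $\mu=0$, with samples reweighted by their squared norm. On the other side, Jiang, Chen, Schuch and Hangleiter [11] give a quasi-polynomial contraction algorithm for $\mu\gtrsim1/q$, when $q$ is at least of the order of the volume.

We establish both phases at fixed large $q$, under the quenched measure and uniformly in the volume, up to any prescribed distance from $\mu q=1$. There are two difficulties. The random denominators fluctuate exponentially with the size of the system. Also, near the threshold a droplet of the wrong phase costs only a factor close to one per vertex, so no constant per vertex may be lost. We handle both through negative moment bounds whose loss per vertex tends to one.

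Splitting a tensor into mean and fluctuation, and grouping the terms by a domain wall, follows [10]. The use of fractional moments is borrowed from localization theory [12]. The cancellation between two copies is modelled on disagreement percolation [13].

Sec. II defines the model and states the results, and Sec. III collects elementary tools. Sec. IV treats the replica symmetric phase and Sec. V the broken phase. Sec. VI gives a summary. Three longer arguments are deferred to appendices.

## II. The model and its replicated transfer matrix

Take a cylinder of the square lattice with $W$ periodic rows and $N$ columns. Every vertex has four legs. Legs of neighbouring vertices are joined into edges, and $W$ legs remain at each end. A vertex $v$ carries a tensor $a_v\in(\mathbb R^q)^{\otimes4}$. All entries are independent copies of $\mu+g$, where $\mu\geq0$ and

$$\mathbb Eg=0,\qquad \mathbb Eg^2=1,\qquad \mathbb Eg^4<\infty,\qquad g\text{ has a bounded density.}$$

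Put $\theta=\mu q$, $u=q^{-1/2}(1,\dots,1)$ and $e=u^{\otimes4}$. Then $a_v=\theta q\,e+g_v$ with $g_v$ centred.

A column has the $R\times R$ transfer matrix

$$T(s',s)=\sum_{r_1,\dots,r_W}\ \prod_{i=1}^W a_i(s_i,s_i',r_{i-1},r_i),\qquad r_0=r_W,\quad R=q^W. \tag{1}$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $M_N=T_N\cdots T_1$. The Lyapunov exponents are $\gamma_j=\lim N^{-1}\mathbb E\ln\sigma_j$.

The block of $(\mathbb E\,T^{\otimes n})^N$ belonging to a Young diagram $[\lambda_1,\dots,\lambda_m]$ is the average of an irreducible representation of $GL_R$ evaluated at $M_N$. Before averaging, its norm is $\prod_j\sigma_j^{\lambda_j}$. For $n=0$ one has $\lambda_1=-\ell$, where $\ell=\lambda_2+\dots+\lambda_m$. We therefore define the leading eigenvalue of this sector as

$$\Lambda_\lambda=\limsup_{N\to\infty}\Big(\mathbb E\prod_{j=2}^m(\sigma_j/\sigma_1)^{\lambda_j}\Big)^{1/N}\le1. \tag{2}$$

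This is the form in which we use the criterion of [3]. The norm is taken inside the average so that sign cancellations between samples cannot hide correlations. The symmetric eigenvalue is $1$, and the correlation length of the sector is $-1/\ln\Lambda_\lambda$.

Fix the law of $g$ and $\epsilon\in(0,1)$. There are positive constants $n_0,c,C$, depending only on these, such that the following three theorems hold for all $q\ge n_0$ and all $W\ge n_0$.

**Theorem 1 (spectrum).**

(a) If $\theta\ge1+\epsilon$, then $\gamma_1-\gamma_2\ge c$, and $\Lambda_\lambda\le e^{-c}$ for every non-trivial diagram.

(b) If $\theta\le1-\epsilon$, then $\gamma_1-\gamma_k\le R^{-1/100}$ for all $k\le R^{1/100}$. Moreover $\Lambda_\lambda\ge\exp(-\ell R^{-1/100})$ for every diagram with at most $R^{1/100}$ rows.

(c) For $0\le\theta\le2$, we have $\big|\gamma_1/W-\ln q-\ln\max(1,\theta)\big|\le\epsilon$.

For a set $A$ of rows, let $\rho_A$ be the reduced density matrix of the normalized boundary state $M_Nu^{\otimes W}$. Let $H(A)=-\operatorname{tr}\rho_A\ln\rho_A$.

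**Theorem 2 (entanglement).**

(a) If $\theta\ge1+\epsilon$, then $\mathbb EH(A)\le C\ln q$ for every interval $A$ and every $N$.

(b) If $\theta\le1-\epsilon$ and $N\ge\epsilon^{-1}W\ln q$, then $\mathbb EH(A)\ge|A|(\ln q-C)$ whenever $|A|\le W/2$.

**Theorem 3 (contraction).** Let $\theta\ge1+\epsilon$ and $0<\eta<1$. There is a deterministic algorithm which, given $\mu$ and the tensors, uses $(NW/\eta)^{C\ln q}$ arithmetic operations. With probability at least $1-\eta$ over the tensors, it returns $\sum_{s,s'}M_N(s',s)$ with relative error at most $\eta$.

Below, $C$ and $c$ may change from line to line. Unless stated otherwise, they do not depend on $q,W,N$ or $\mu$.

## III. Some remarks on random multilinear forms

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. Let $\xi=\sum c_ig_i$, with independent copies $g_i$ of $g$ and $\sum c_i^2=1$. Then $\mathbb E\xi^4\le C$, and the density of $\xi$ is at most $\sqrt2$ times the supremum of the density of $g$ [14].

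For $|x|\ge1$ and $\tau\le1/2$, the density bound and Chebyshev's inequality give

$$\mathbb P(|x+\xi|\le\tau|x|)\le\min(C\tau|x|,\,4x^{-2})\le C\tau^{2/3}.$$

For $|x|\le1$ the density bound is enough. Hence, for some $C_0\ge1$ and all $x$,

$$\mathbb E|x+\xi|^{-1/2}\le C_0(1+|x|)^{-1/2}. \tag{3}$$

Any contraction of tensors is a vector-valued affine function $X=x+\sum_ig_ix_i$ of the entries of one $g_v$. *Freezing* $v$ means replacing $X$ by $x$. *Opening* $v$ means replacing $X$ by the list $(x_i)_i$.

**Lemma 1.** Let $X'$ result from $X$ by freezing or by opening $v$. For $0<t\le1/2$, the average over $g_v$ satisfies $\mathbb E_v|X|^{-t}\le C_0^{2t}|X'|^{-t}$.

*Proof.* By Jensen's inequality it suffices to take $t=1/2$. For freezing, apply (3) to the component of $X$ along $x$. For opening, a singular value decomposition gives $|X|^2\ge\sum_jd_j(y_j+\xi_j)^2$, with $\sum d_j=|X'|^2$ and $\xi_j$ as above. Now use the convexity of $z^{-1/4}$ and (3). ∎

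For a set $U$ of vertices and $\theta>0$, let $F_U$ be the contraction of the tensors $g_v/(\theta q)$, $v\in U$. Suppose that $o$ of its outer legs are open and the other $n$ are closed by unit vectors. In the second moment, each inner edge and each open leg gives a factor $q$. There are $(4|U|-n-o)/2$ inner edges, so

$$\mathbb E|F_U|^2=\theta^{-2|U|}q^{(o-n)/2}. \tag{4}$$

## IV. The replica symmetric phase

In this section all tensors are divided by $\theta q$, so a frozen vertex carries the product tensor $e$.

A *network* is the cylinder with its left legs closed by $u$ and a deterministic set of frozen vertices. Its right legs are either all open or all closed by $u$. If they are open, we require the frozen vertices to lie in at most two rows. The value $\psi$ of a network is a vector or a number, and is almost surely non-zero. We write $\psi^S$ for the value after also freezing a set $S$.

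A *run* of $S$ is a maximal horizontal interval in $S$. It is *free* if it ends in an open leg. Define

$$p(S)=\#\{\text{vertical edges leaving }S\}+\#\{\text{runs of }S\text{ that are not free}\}.$$

The function $p$ is subadditive. If $\bar U$ consists of $U$ and its neighbours, then $p(\bar U)\le5p(U)$. Indeed, $\bar U$ is the union of two vertical shifts of $U$ and a horizontal thickening, which has $p\le3p(U)$. The two ends of a free run cancel in (4), so

$$\mathbb E|F_U|^2\le\theta^{-2|U|}q^{-p(U)/2}. \tag{5}$$

The next lemma, proved in App. A, controls the denominators. It loses a constant only where (5) gains a power of $q$.

**Lemma 2.** For every $\delta>0$ there are $t\in(0,1/4]$ and $C$ such that, for all sufficiently large $q$ and $W$, all $\theta\ge1$, all networks and all $S$,

$$\mathbb E\big(|\psi^S|/|\psi|\big)^t\le(3\theta)^{t\delta|S|}\,C^{p(S)+1}.$$

### Clusters in two copies

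Let $\theta\ge1+\epsilon$. Choose $\delta$ so that $(3\theta)^{10\delta}\le\theta^{1/2}$ for all such $\theta$, and put $s=t/4$.

Expand a product $\psi\otimes\psi'$ of two networks by choosing $e$ or $g_v/(\theta q)$ at each unfrozen vertex of each copy. Call a vertex *active* if $g_v$ is chosen in at least one copy. Given a seed vertex, let $U$ be its connected component of active vertices. Let $U_1,U_2$ be the parts of $U$ active in the two copies.

Prescribing $(U_1,U_2)$ fixes the choices on $S=\bar U$ and no others, so we re-sum outside $S$. If the networks agree outside $S$, the resulting term has norm $|F_{U_1}||F_{U_2}||\psi^S|^2$. Hölder's inequality with four equal exponents, (5) and Lemma 2 give

$$\mathbb E\left(\frac{|F_{U_1}||F_{U_2}||\psi^S|^2}{|\psi||\psi'|}\right)^s\le Cw(U_1,U_2),\qquad w=\kappa^{|U|}\,(Cq^{-s/4})^{p(U_1)+p(U_2)}, \tag{6}$$

where $\kappa=(1+\epsilon)^{-s/2}<1$. We claim that for every vertex $v$ and every $r\ge1$,

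$$\sum_{U\ni v\ \text{connected},\ |U|\ge r}w(U_1,U_2)\le Ce^{-cr}. \tag{7}$$

To see this, cut $U$ into maximal vertical segments on which membership in $U_1$ and in $U_2$ is constant. Unless a segment is a whole column, the edge above it is counted in $p(U_1)+p(U_2)$. Hence

$$w\le\kappa^{|U|/4}\prod_{\text{segments}}\zeta\kappa^{l/4},\qquad \zeta=\max(Cq^{-s/4},\kappa^{W/2}),$$

where $l$ is the length of the segment.

Let $y_j$ be the supremum over $v$ of the sum of these products, without the prefactor, over connected families of at most $j$ disjoint segments containing $v$. At most $3l$ labelled segments of length $l$ contain $v$, and each has at most $4l$ neighbours. Removing the segment through $v$ gives

$$y_{j+1}\le\sum_{l\ge1}3l\,\zeta\kappa^{l/4}(1+y_j)^{4l},\qquad y_0=0.$$

For large $q$ and $W$ the number $\zeta$ is small, and induction gives $y_j\le\kappa^{-1/32}-1$. This proves (7).

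### Proof of Theorem 1(a)

For basis vectors $x,y$, expand $M_Nx\otimes M_Ny-M_Ny\otimes M_Nx$ with the whole first column as seed. Now $U$ is the union of the active components meeting that column, and $S$ is $\bar U$ together with the column.

If $U$ has no open leg, its term is $\psi^S\otimes\psi^S$ times a number that changes sign under $U_1\leftrightarrow U_2$. These terms cancel. In every other term, one of the at most $W$ components has at least $N$ vertices.

Take $\psi=\psi'=M_Nu^{\otimes W}$ in the denominator. The bound (6) holds up to a factor independent of $N$, and $w$ is multiplicative over components. Also $\sigma_1\ge|\psi|$, while $\sigma_1\sigma_2$ is at most the sum over $x,y$ of the norms of the expanded expressions. Thus (7) yields

$$\mathbb E(\sigma_2/\sigma_1)^s\le C_{q,W,\theta}\,e^{-cN}.$$

The product in (2) is at most $(\sigma_2/\sigma_1)^s$, which bounds $\Lambda_\lambda$. Jensen's inequality gives the gap. ∎

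### Proof of Theorem 2(a)

Let $\psi'$ be obtained from an open network $\psi$ by freezing a vertex $z$ in column $N-r$. In $\psi\otimes\psi'-\psi'\otimes\psi$, this vertex carries $(g_z\otimes e-e\otimes g_z)/(\theta q)$. Use it as the seed. Again the terms $(U_1,U_2)$ and $(U_2,U_1)$ cancel unless $U$ has an open leg. By (6) and (7),

$$\mathbb E\sin^s\angle(\psi,\psi')\le Ce^{-cr}. \tag{8}$$

Now let $\psi$ be the boundary state. Obtain $\psi_r$ by freezing the two end rows of $A$ in columns $1,\dots,N-r$. Only $2r$ uncut edges then join the rows of $A$ to the others, so $\psi_r$ has Schmidt rank at most $q^{2r}$.

Let $\pi_1\ge\pi_2\ge\dots$ be the eigenvalues of $\rho_A$. Freezing one vertex at a time and using (8), we get

$$\mathbb E\sum_{j>q^{2r}}\pi_j\le\mathbb E\sin^2\angle(\psi,\psi_r)\le Ce^{-cr}.$$

Comparison with the probability distribution $1/(j(j+1))$ gives

$$H(A)\le\sum_j\pi_j\ln(2j^2)\le\ln2+4\ln q\sum_{r\ge0}\ \sum_{j>q^{2r}}\pi_j .$$

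Taking expectations proves the claim. ∎

### Proof of Theorem 3

The required sum is $R(\theta q)^{NW}$ times the value of the closed network. Start with all vertices frozen, which gives the value $1$, and release them one at a time. The final value is the product of the ratios $f_v$ by which it changes. We show that $f_v$ depends weakly on distant vertices.

For $z\ne v$, let $Z_{ij}$ be the value with $v$ frozen or released according as $i=0$ or $1$, and $z$ likewise according to $j$. Freezing $z$ changes the ratio at $v$ by

$$\frac{Z_{11}Z_{00}-Z_{10}Z_{01}}{Z_{01}Z_{00}}.$$

Expand the numerator with seed $z$. The terms with $v\notin U$ cancel in pairs as before. In the others, all four networks agree outside $\bar U$. By (6) and (7), the $s$-th moment of the change is at most $Ce^{-c\,\mathrm{dist}(v,z)}$.

Let $\tilde f_v$ be the ratio after freezing all vertices at distance more than $r$ from $v$. Summing over $z$ gives $\mathbb E|\tilde f_v-f_v|^s\le Ce^{-cr}$. Lemma 1 gives $\mathbb E|f_v|^{-s}\le C$. Hence

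$$\mathbb E|\tilde f_v/f_v-1|^{s/2}\le Ce^{-cr}.$$

Take $r=\lceil C\ln(NW/\eta)\rceil$. With probability at least $1-\eta$, all these relative errors are below $\eta/(2NW)$, and $\prod\tilde f_v$ has the required accuracy. Each $\tilde f_v$ involves at most $2r+1$ rows and columns, and is computed exactly in $q^{O(r)}$ operations. ∎

## V. The phase of broken replica symmetry

### The doubled network

We return to the tensors $a_v=\theta q\,e+g_v$ and leave the right end open. The left end is either open (the *two-sided* case) or closed by $u$ (the *one-sided* case).

Join every open leg by an edge to a *ghost* vertex with one leg. Put the unit vector $\omega=q^{-1/2}\sum_j|j\rangle\otimes|j\rangle$ on every edge. Contraction with the $a_v$ gives a vector $\Psi$ on the ghost legs, proportional to $M_N$ or to $M_Nu^{\otimes W}$. Let $Z=|\Psi|^2$.

The matrix $\Psi\Psi^T$ is multilinear in the matrices $a_va_v^T$. Replacing one of them by the identity $I$ traces out the four legs of $v$ separately. Let $Z_S$ be the value of $Z$ after this replacement on a set $S$. Call $S$ *anchored* if each of its vertices is joined to a ghost by a path in $S$. We write $\mathbb E_S$ for the average over the tensors in $S$.

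**Lemma 3.** For $q\ge16$, any $\mu$ and any anchored $S$,

$$\mathbb E_SZ^{-2}\le(1+Cq^{-1/2})^{|S|}Z_S^{-2}.$$

*Proof.* Order $S$ so that each vertex is adjacent to a ghost or to an earlier vertex. It suffices to treat one vertex $v$ after the earlier ones have been replaced by $I$. One leg of $v$ is then traced out. The network therefore equals $\sum_{j=1}^q\langle a^{(j)},Ba^{(j)}\rangle$, where $B\ge0$ and the $a^{(j)}$ are the independent slices of $a_v$ along that leg. Replacing $a_va_v^T$ by $I$ gives $q\operatorname{tr}B$.

By convexity we may take $B$ to be a projector of rank one. The ratio of the two values is then at least the mean $\bar Y$ of $q$ independent copies of

$$Y=(x+\xi)^2/(1+x^2),$$

for some number $x$. We have $\mathbb EY=1$ and $\mathbb EY^2\le C$, and (3) gives $\mathbb EY^{-1/4}\le C$. By the arithmetic–geometric mean inequality,

$$\mathbb E\bar Y^{-4}\le(\mathbb EY^{-4/q})^q\le(\mathbb EY^{-1/4})^{16}\le C.$$

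Since $|\bar Y^{-2}-1|=|\bar Y-1|(\bar Y^{-1}+\bar Y^{-2})$, the Cauchy–Schwarz inequality finishes the proof. ∎

### The cost of a domain wall

A *pattern* $\pi$ consists of a non-empty anchored set $S_0$, together with a black and white colouring of $S_0$ and of all ghosts. Define a matrix $G_\pi$ from $\Psi\Psi^T$ as follows. Put $I$ on the white vertices of $S_0$ and $a_va_v^T-I$ on the black ones. Trace out the white ghosts and keep the black ones. Let $b(\pi)$ be the number of edges joining a black and a white vertex.

**Proposition 4.** Let $\theta\le1-\epsilon$ and let $q$ be sufficiently large. In the one-sided case assume also $N\ge\epsilon^{-1}W\ln q$. Then

$$\mathbb E\big(|G_\pi|/Z\big)\le C^{|S_0|}q^{-b(\pi)/2}.$$

*Proof.* Split $aa^T$ into five terms, of types $0$ to $4$:

$$aa^T=I+(gg^T-I)+\theta q\,eg^T+\theta q\,ge^T+(\theta q)^2ee^T .$$

They contain $j=0,0,1,1,2$ factors $e$. Call the last three types *biased*. White vertices have type 0 and black ghosts have type 1.

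First split each black vertex of $S_0$ into its four types. Then, as long as some biased vertex has a neighbour without a type, take the first such pair in a fixed order and split the neighbour into five types. Call the biased vertex its parent. This writes $G_\pi$ as a sum over the leaves of a finite tree.

At a leaf, types are prescribed on an anchored set $S\supset S_0$, and every neighbour of a biased vertex has a type. Let $x$ vertices of $S\setminus S_0$ have the type of their parent, and let $y$ have a different type. Denote the term of this leaf by $G$.

Fix the tensors outside $S$. On the legs of $S$ and of the ghosts they leave the matrix

$$\chi\chi^T\otimes\bigotimes\omega\omega^T,\qquad|\chi|^2=Z_S,$$

with one factor $\omega\omega^T$ for each edge whose ends both have types. According to its type, a vertex first applies to each of its legs the map

$$Y\mapsto\operatorname{tr}Y,\quad Y,\quad u^TY,\quad Yu,\quad\text{or}\quad u^TYu .$$

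It then multiplies by $(\theta q)^j$ and contracts the result with $gg^T-I$ (type 1) or with $g$ (types 2 and 3). Ghosts omit this contraction.

As maps into $L^2$, the contractions with $g$ have norm $1$, and the contraction with $gg^T-I$ has norm at most $K=\max(2,\mathbb Eg^4)^{1/2}$. These norms multiply under tensor products. The leg maps do not increase the trace norm, so $\chi\chi^T$ contributes at most $Z_S$.

It remains to evaluate the edges. Tracing one leg of $\omega\omega^T$ leaves $I/q$ on the other. If neither leg is traced, each of the two factors $\omega$ is shortened by $q^{-1/2}$ when it meets at least one $u$. Give each edge of a vertex a share $q^{j/4}$ of its factor $q^j$. An edge then contributes $q^{-d}$, with $d$ as follows.

| types | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| **0** | 0 | 1/2 | 3/4 | 3/4 | 1/2 |
| **1** | 1/2 | 0 | 1/4 | 1/4 | 1/2 |
| **2** | 3/4 | 1/4 | 0 | 1/2 | 1/4 |
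| **3** | 3/4 | 1/4 | 1/2 | 0 | 1/4 |
| **4** | 1/2 | 1/2 | 1/4 | 1/4 | 0 |

The edges to parents are distinct from each other and from those counted by $b(\pi)$. In the two-sided case we conclude that

$$(\mathbb E_S|G|^2)^{1/2}\le K^{|S_0|}q^{-b(\pi)/2}\,\theta^x\,(Kq^{-1/4})^y\,Z_S. \tag{9}$$

Combine (9) with Lemma 3 by Cauchy–Schwarz. The factor $Z_S$ cancels. Each fivefold branching of the tree then has total weight at most

$$(\theta+4Kq^{-1/4})(1+Cq^{-1/2})\le1-\epsilon/2 .$$

So, for each choice of types on $S_0$, the leaves with $x+y\ge n$ have total weight at most $(1-\epsilon/2)^n$. Taking $n=0$ proves the two-sided case.

In the one-sided case, a biased vertex of the first column has no left edge to absorb its share. This costs at most $R^{1/2}$ in (9), and occurs only if $|S|\ge N$. Such leaves contribute a total weight of at most $R^{1/2}(1-\epsilon/2)^{N-|S_0|}\le2^{|S_0|}$. ∎

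### Locating the domain wall

Join neighbouring ghosts by auxiliary edges, so that they too are corners of square faces. Suppose every vertex is either light or dark, with the shades of the ghosts prescribed.

Start by inspecting $f$ given faces. Whenever an edge of an inspected face has ends of different shades, inspect the face on its other side. Let $S_0$ be the set of non-ghost corners of inspected faces. Let $\Gamma$ be the set of their edges with ends of different shades, and let $b$ count the non-auxiliary edges in $\Gamma$. For the starting faces used below, $S_0$ is anchored. We need three facts.

**(i)** The outcome depends only on the vertices of $S_0$, so an expansion can be re-summed outside $S_0$. Each new face is entered through an edge of $\Gamma$, so $|S_0|\le4f+2b$. With at most four alternatives per vertex, at most $4^{4f+2b}$ outcomes have a given $b$.

**(ii)** Every face contains an even number of edges of $\Gamma$. In our applications $\Gamma$ contains all edges between right ghosts of different shades, and their number is even. The faces and the ring of right ghosts generate all cycles. Hence $\Gamma$ is the edge boundary of a set $U$ whose right ghosts are exactly the dark ones. Following the edges of inspected faces from the right ghosts shows that an inspected vertex lies in $U$ if and only if it is dark.

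**(iii)** Suppose all starting faces touch the right ghosts. Passing each column requires an edge of $\Gamma$. If $b<N-1$, the exploration therefore does not reach the first column, which lies entirely inside or entirely outside $U$.

### Proof of Theorem 2(b)

Let $A$ be non-empty and work in the one-sided case. Colour the ghosts in $A$ black and the others white. Expand $aa^T=I+(aa^T-I)$ at every vertex, and let dark mean black. Start from the at most $2|A|$ faces touching a black ghost.

If $b<N-1$, then by (ii) and (iii) either every row in $A$ or every row outside $A$ contains an edge of $\Gamma$. Thus $b\ge|A|$ in all cases. Proposition 4 and (i) give, for large $q$,

$$\mathbb E|\rho_A|\le\sum_{b\ge|A|}C^{|A|+b}q^{-b/2}\le C^{|A|}q^{-|A|/2}.$$

Since $H(A)\ge-2\ln|\rho_A|$, Jensen's inequality proves the claim. ∎

### Persistence of a large rank

**Proposition 5.** Let $\theta\le1-\epsilon$, let $q$ be sufficiently large, and put $Q_N=M_N^TM_N/\operatorname{tr}M_N^TM_N$. Then $\mathbb E|Q_N|\le NR^{-1/5}$ for all $N>W$.

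*Proof.* We work in the two-sided case. First let $N=W+1$. Colour the left ghosts black and the right ghosts white. Start from all faces touching ghosts and one full row of faces, so that $f\le3W+2$. By (ii), every row contains an edge of $\Gamma$. Summing as above gives

$$\mathbb E|Q_{W+1}|\le C^WR^{-1/2}. \tag{10}$$

For a long cylinder, inspecting a full row would cost $C^N$, so we estimate increments instead. Let $N\ge W+2$. Let $G$ be $\Psi\Psi^T$ with the right ghosts traced out, and let $G'$ be the same with $I$ on the last column. Thus $G'$ belongs to the cylinder of length $N-1$, with the last column playing the role of its traced ghosts. We have

$$Q_N-Q_{N-1}=\frac{G\operatorname{tr}G'-G'\operatorname{tr}G}{\operatorname{tr}G\,\operatorname{tr}G'}. \tag{11}$$

Expand both $G$ and $G'$ into white and black terms. Call a vertex dark if it is black in at least one copy. The right ghosts are light. Explore from the $W$ faces touching them, and ignore the faces touching left ghosts. Each outcome gives a pair of patterns, and each of its $b$ edges joins black to white in at least one of them. By Proposition 4 and Cauchy–Schwarz, its contribution $X$ to (11) satisfies

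$$\mathbb E|X|^{1/2}\le C^{W+b}q^{-b/4}.$$

We claim that $X=0$ if $b<W$. In that case some row contains no edge of $\Gamma$, and so misses $U$. By (iii), the whole first column misses $U$.

All outside neighbours of $U$ are white in both copies, so the part of each copy on $U$ splits off as a number. Outside $U$, a vertex is either white in both copies, or uninspected and equal to $aa^T$ in both. Here we use that the whole last column is inspected. The terms of $G$ and $G'$ are therefore multiples of the same matrix, and the numerator of (11) vanishes.

Summing over $b\ge W$ gives $\mathbb E|Q_N-Q_{N-1}|^{1/2}\le C^WR^{-1/4}$. Since $|Q_N-Q_{N-1}|\le2$, the first moment obeys the same bound. Add these increments to (10) and take $q$ large. ∎

App. B converts this statement about finite products into Theorem 1(b). The free energy, Theorem 1(c), is computed in App. C.

## VI. Summary and outlook

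On cylinders of growing width, the criterion of [2,3] in the form (2) separates two phases of a two-dimensional model with independent local disorder. For large fixed $q$, all non-trivial sectors have a uniform gap when $\mu q\ge1+\epsilon$. When $\mu q\le1-\epsilon$, they approach the symmetric sector exponentially fast in the width. The same threshold separates area-law from volume-law entanglement.

We have not determined what happens inside the window $|\mu q-1|<\epsilon$, including whether it contains a single critical point. Small $q$ is also not covered. The weights take both signs, so the results make no claim about Parisi's scheme or about spin glasses with positive Boltzmann weights.

## Appendix A: Proof of Lemma 2

Freezing all of $S$ by Lemma 1 costs $C_0^{2t|S|}$. This suffices if $(3\theta)^\delta\ge C_0^2$, so we may assume that $\theta$ is bounded in terms of $\delta$.

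Choose $L\ge2$ with $2L^{-1}\ln C_0\le\delta/4$. Put $D=4L^2$ and $t=1/(2D)$. We will choose $L'\ge L$ large, and then take $q$ large and $W\ge L'$.

**Closed cells.** Let $B$ be a set of at most $2LL'$ vertices whose outer legs are all closed by $u$, and let $Z_B$ be its value. By (4), $\mathbb E(Z_B-1)^2\le2^{|B|}/q$. By Lemma 1, $\mathbb E|Z_B|^{-1/2}\le C_0^{|B|}$. Since $t\le1/4$, uniform integrability gives, for large $q$,

$$\mathbb E|Z_B|^{-t}\le e^{t\delta/4}. \tag{A1}$$

**Cells at the open end.** Let $B$ be an unfrozen rectangle with $h\le L$ columns and at most $2L'$ rows. Let its right legs be open and its upper and lower legs closed by $u$. Attach its left legs to an arbitrary fixed tensor $\chi$, which may have further open legs. Call the result $X$, and let $X_0$ be the result of freezing $B$. We claim that, for large $q$,

$$\mathbb E|X|^{-t}\le C_LL'\,|X_0|^{-t}, \tag{A2}$$

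with $C_L$ independent of $L'$. Normalize $|X_0|=1$.

Suppose first that $|\chi|\ge q^L$. By the count leading to (4), opening all of $B$ gives a tensor of norm $\theta^{-|B|}q^{-h/2}|\chi|$. This tends to infinity with $q$, so Lemma 1 gives (A2).

Now suppose $|\chi|<q^L$. Close the right legs by $u$, which does not increase $|X|$ and preserves $|X_0|$. Write the result as $\sum_{U\subset B}X_U$, where $X_U$ contains $g_v$ exactly for $v\in U$. Put $\alpha_U=(\mathbb E|X_U|^2)^{1/2}$, so $\alpha_\emptyset=1$. Every row meeting $U$ contains at least two outer legs of $U$. As in (4), it follows that

$$\alpha_U\le q^{L-|U|/(2L)},\qquad\text{hence}\qquad\alpha_U\le q^{-|U|/(4L)}\ \text{ for }|U|>D .$$

Let $q^{-2L}<\tau<1$ and $\beta=\tau^{-1/(2D)}$, so that $1<\beta<q^{1/(4L)}$. Choose $U$ to maximize $\alpha_U\beta^{|U|}$. Then $|U|\le D$ and $\alpha_U\ge\beta^{-D}$.

Opening the vertices of $U$ gives a random tensor whose mean has norm $\alpha_U$. By orthogonality and the choice of $U$, its variance is

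$$\sum_{U'\supsetneq U}\alpha_{U'}^2\le\alpha_U^2\big((1+\beta^{-2})^{|B|}-1\big).$$

Its norm is therefore below $\alpha_U/2$ with probability at most $8|B|\beta^{-2}$. Outside that event, apply Lemma 1 with exponent $1/2$ to the vertices of $U$. We obtain

$$\mathbb P(|X|\le\tau)\le8|B|\beta^{-2}+C_0^D(2\tau\beta^D)^{1/2}\le C_LL'\tau^{1/D}.$$

For $\tau\le q^{-2L}$, freezing all of $B$ gives $\mathbb P(|X|\le\tau)\le C_0^{|B|}\tau^{1/2}\le\tau^{1/D}$ when $q$ is large. Integration over $\tau$ proves (A2).

Fix $L'$ so that $C_LL'\le e^{t\delta(L'-1)/4}$.

**Decomposition of $S$.** Number the columns $1,2,\dots$ from the right, and mark those whose number is a multiple of $L$. A free run of length $l$ meets at most $l/L$ marked columns, and any other run meets at most $l/L+1$.

Also mark rows at spacings between $L'$ and $2L'$. By averaging over rotations, we can arrange that they contain at most $|S|/L'$ vertices of $S$.

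Freeze the marked vertices of $S$, and the left ends of all free runs of length at least $L$. These are at most $3|S|/L+p(S)$ vertices. By Lemma 1 the cost is at most $e^{3t\delta|S|/4}C^{p(S)}$.

The unmarked vertices form rectangular cells. Call a cell *irregular* if it contains an end of a vertical edge or of a run counted in $p(S)$. A cell at the open end is also irregular if it contains a vertex that was frozen from the outset. There are at most $2p(S)+2$ irregular cells, and freezing $S$ inside them costs at most $C^{p(S)+1}$.

In any other cell meeting $S$, the set $S$ is a rectangle of full height that extends to the right side of the cell. Its upper and lower neighbours belong to $S$ and have been frozen.

If the cell is not at an open end, the right neighbours of the rectangle are frozen too. In each row, either its left neighbour or its leftmost vertex is frozen. So (A1) applies to the remaining vertices. If the cell is at the open end, (A2) applies after conditioning on all other tensors, and the rectangle has at least $L'-1$ vertices.

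Freezing these rectangles one after another costs at most $e^{t\delta|S|/4}$. The product of the three costs proves the lemma. ∎

## Appendix B: From singular values to Lyapunov exponents

Here $\theta\le1-\epsilon$, and $T$ is normalized as in (1).

**A bound for polynomials.** Let $P$ be a polynomial in $n$ tensor entries, of degree at most $k$ in each. Let $a^0$ be a point with coordinates in $[-1,1]$ and $P(a^0)\ne0$. Then

$$\big\|\ln^+|P(a^0)/P(a)|\big\|_{L^2}\le Ckn. \tag{B1}$$

Indeed, replace the coordinates one at a time and factor the resulting polynomial in one variable. For each complex root $z$, (3) gives $\mathbb E|(a_i^0-z)/(a_i-z)|^{1/2}\le C$. Each of the at most $kn$ roots therefore contributes at most $C$ to (B1).

**Almost additivity.** Let $k=q^j$ with $j=\lceil W/100\rceil$, so that $k\le R^{1/50}$ for $W\ge100$. Put

$$f_k(N)=\mathbb E\ln(\sigma_1\cdots\sigma_k),\qquad \Sigma_k=\gamma_1+\dots+\gamma_k .$$

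The choice $a_i(s,s',r,r')=\delta_{rr'}B_i^{(r)}(s',s)$ gives $T=\sum_r\bigotimes_iB_i^{(r)}$. A transposition of two basis vectors is the identity plus four signed matrix units. For $q\ge5$, it is thus realized by one column with entries in $\{0,\pm1\}$. The same holds for the identity, and for the projector onto the $k$ basis vectors whose last $W-j$ digits equal $1$.

Consequently $L=2k+1$ columns can map any $k$ basis vectors onto any $k$ basis vectors and annihilate the rest.

A unit vector in the exterior power $\wedge^k\mathbb R^R$ has a coordinate of size at least $R^{-k/2}$. For any two such vectors $x,y$, the polynomial $\langle y,\wedge^kM_L\,x\rangle$ therefore has size at least $R^{-k}$ at some point $a^0$. By (B1),

$$\mathbb E\ln|\langle y,\wedge^kM_L\,x\rangle|\ge-Ck^2Wq^4 .$$

Take for $x$ and $y$ the leading singular vectors of the exterior powers of the products before and after these $L$ columns. This gives

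$$f_k(N+L+N')\ge f_k(N)+f_k(N')-Ck^2Wq^4 .$$

Since $\|T\|\le\prod_i|a_i|$, the variable $\ln^+\|T\|$ has $L^2$ norm at most $CW\ln q$. In particular $L\Sigma_k\le Ck^2W\ln q$. Iterating the last display now yields

$$N\Sigma_k\ge f_k(N)-Ck^2Wq^4. \tag{B2}$$

Subadditivity gives $N\gamma_1\le f_1(N)$.

**Proof of Theorem 1(b).** Take $N=\lfloor R^{1/10}\rfloor$, and put $\Delta=\sum_{i\le k}\ln(\sigma_1/\sigma_i)$.

By Proposition 5, $|Q_N|\le1/(2\sqrt k)$ outside an event of probability $2R^{-9/100}$. When this bound holds, the $k$ largest eigenvalues of $Q_N$ sum to at most $1/2$. The $k$-th is then at least $1/(2R)$, so $\Delta\le k\ln(2R)$.

To handle the exceptional event, apply (B1) to a principal $k\times k$ minor of $M_N$, with $a^0$ giving $M_N=I$. Together with the bound on $\ln^+\|T\|$, this shows $\|\Delta\|_{L^2}\le CkNWq^4$. Hence

$$kf_1(N)-f_k(N)=\mathbb E\Delta\le k\ln(2R)+CkNWq^4R^{-9/200}.$$

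Combining this with (B2), we find for large $q$ and $W$

$$\gamma_1-\gamma_k\le k\gamma_1-\Sigma_k\le CWq^4\big(R^{-3/50}+R^{-1/40}\big)\le R^{-1/100}.$$

Since $k\ge R^{1/100}$, this proves the claim about the exponents. Finally, Jensen's inequality in (2) gives $\ln\Lambda_\lambda\ge-\sum_{i\ge2}\lambda_i(\gamma_1-\gamma_i)$. ∎

## Appendix C: The free energy

We prove Theorem 1(c). For the lower bounds let $S$ be the whole cylinder.

In the one-sided case of Sec. V we have $Z=q^{-2NW}|M_Nu^{\otimes W}|^2$ and $Z_S=1$. Lemma 3 and Jensen's inequality give $\gamma_1/W\ge\ln q-Cq^{-1/2}$.

For $1\le\theta\le2$, apply Lemma 2 to the open network, where $p(S)=0$ and $|\psi^S|=1$. This gives $\gamma_1/W\ge\ln(\theta q)-2\delta$.

For the upper bound, expand an entry of $M_N$ according to the set $U$ of vertices carrying $g_v$. Let $\partial U$ be the set of edges leaving $U$. The terms are orthogonal, and $\partial U$ determines $U$ up to complement. By the count leading to (4), the second moment of the entry is at most

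$$q^{2NW}\sum_U\theta^{2(NW-|U|)}q^{-|\partial U|/2}\le2\,\big(q\max(1,\theta)(1+q^{-1/2})\big)^{2NW}.$$

Thus $\gamma_1/W\le\ln q+\ln\max(1,\theta)+q^{-1/2}$. Take $\delta=\epsilon/2$ and $q$ large. ∎

## References

[1] A. Crisanti, G. Paladin and A. Vulpiani, *Products of Random Matrices in Statistical Physics* (Springer, 1993).

[2] M. Weigt and R. Monasson, Europhys. Lett. **36**, 209 (1996).

[3] M. Weigt, *A replica approach to products of random matrices*, arXiv:cond-mat/9709009.

[4] R. Vasseur, A. C. Potter, Y.-Z. You and A. W. W. Ludwig, *Entanglement transitions from holographic random tensor networks*, arXiv:1807.07082.

[5] A. De Luca, C. Liu, A. Nahum and T. Zhou, *Universality classes for purification in nonunitary quantum processes*, arXiv:2312.17744.

[6] J. Gray and G. K.-L. Chan, Phys. Rev. X **14**, 011009 (2024).

[7] J. Chen, J. Jiang, D. Hangleiter and N. Schuch, *Sign problem in tensor network contraction*, arXiv:2404.19023.

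[8] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, JHEP **11** (2016) 009.

[9] *Bath-induced locality in random projected entangled pair states: classical simulability, sampling, and the sign problem*, arXiv:2612.16862.

[10] M. McGinley, W. W. Ho and D. Malz, *Measurement-induced entanglement and complexity in random constant-depth 2D quantum circuits*, arXiv:2410.23248.

[11] J. Jiang, J. Chen, N. Schuch and D. Hangleiter, *Positive bias makes tensor-network contraction tractable*, arXiv:2410.05414.

[12] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[13] J. van den Berg, Commun. Math. Phys. **152**, 161 (1993).

[14] M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not. **2015**, 9594, Theorem 1.2, which combines results of Rogozin and Ball.
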